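# A Note on the Limits of Hölder Stability in Event-Triggered Control Systems with Time Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Gharesifard and Braverman proved that an exponentially decaying triggering threshold preserves stability of a time-delay system, and they bounded the state by a power $\vartheta<1$ of the initial data. We determine how large $\vartheta$ can be for smooth time-invariant plants with open-loop growth rate $\lambda_0>0$. For their rule with decay rate $b$, and a Lyapunov functional with power-type bounds, the supremum is $b/(b+\lambda_0)$.

We then optimize over all Lipschitz feedback laws and all positive, predetermined thresholds that are nonincreasing in time and nondecreasing, with slope at most $\kappa\in(0,1)$, in the largest state norm of the last $d$ time units. Let the linearized plant be fully actuated, with a single delay $\tau$ whose coefficient is invertible. For every $d<\tau$, the best minimum inter-event time compatible with exponent $\vartheta$ has exact order $\exp(-\lambda_0\tau/(1-\vartheta))$, and their rule attains this order. For $d>\tau$ it is bounded below independently of $\vartheta$. The impossibility part does not require full actuation.

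**Index Terms.** Event-triggered control, time delay, Hölder stability, dwell time, fundamental limitations.

## I. Introduction

In [1], Zhang, Gharesifard and Braverman added a term $ae^{-bt}$ to the relative threshold of Tabuada [3], which by itself can cause Zeno behavior when the plant has a delay [4]. In [2] they proved that the resulting system is stable and Zeno-free for all $a,b>0$. Remark 1 of [2] makes the stability quantitative. For small initial functions $\varphi$,
$$\|x(t)\|\le C\|\varphi\|_\tau^{\vartheta},\qquad \vartheta=\frac{\eta}{\eta+\lambda},$$
where $\lambda$ is a sum of Lipschitz constants and $\eta$ is a decay rate that stays bounded as $b\to\infty$. Exponential stability would give $\vartheta=1$, whereas $\vartheta<1$ allows small perturbations to be amplified by an unbounded factor. This leaves open whether the loss is real, and how much of it another threshold could remove.

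We answer both questions for classes of smooth, time-invariant, open-loop unstable plants. Theorem 1 gives the exact exponent of the rule in [1], [2] under power-type Lyapunov bounds. Theorem 2, the main result, concerns plants with one nondegenerate delay and monotone thresholds with short memory. It shows that, as $\vartheta\to1$, inter-event times must be exponentially small in $1/(1-\vartheta)$ if the threshold has slope at most a fixed $\kappa<1$. For memoryless thresholds of arbitrary slope, either this happens or the feedback gain is exponentially large. Theorem 3 shows that, for fully actuated plants with an invertible delay coefficient, the bound is sharp up to a constant factor and fails as soon as the memory exceeds the delay.

Section II states the problem. Section III constructs the test solutions, which are pulses that stay below the threshold for a long time and then cross it abruptly. Section IV contains the theorems and comparisons with earlier work. An example and conclusions follow in Sections V and VI.

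## II. Problem Formulation

Let $\|\cdot\|$ be the Euclidean norm, let $\mathcal C=C([-\tau,0],\mathbb R^n)$ carry the supremum norm $\|\cdot\|_\tau$, and put $x_t(\theta)=x(t+\theta)$. For $d\ge0$ write
$$\|x_t\|_d=\max\{\|x(s)\|:\ \max\{t-d,-\tau\}\le s\le t\}.$$
The letter $C$ denotes positive constants that may change between occurrences.

With $t_0=0$, the system is
$$\dot x(t)=f(x_t,u(t)),\qquad u(t)=k(x(t_i))\ \text{ on }[t_i,t_{i+1}),\qquad x_0=\varphi\in\mathcal C. \tag{1}$$
The feedback $k$ is locally Lipschitz with $k(0)=0$. It has *gain* $\ell$ if $\|k(x)\|\le\ell\|x\|$ near zero. The map $f$ is Lipschitz on bounded sets, vanishes at $(0,0)$, and has a Lipschitz derivative near that point. Thus
$$f(\phi,u)=\mathcal L\phi+Bu+N(\phi,u),\qquad \mathcal L\phi=\int_{-\tau}^0\mathrm dM(\theta)\,\phi(\theta),$$
where $N$ has size $O(\delta^2)$ and Lipschitz constant $O(\delta)$ on the ball of small radius $\delta$.

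Let $\Delta(s)=sI-\int_{-\tau}^0e^{s\theta}\mathrm dM(\theta)$. The zeros of $\det\Delta$ are called *roots*, and $\lambda_0$ is their largest real part. **We assume throughout that $\lambda_0>0$.**

We use the following standard facts about the linear equation $\dot y=\mathcal Ly_t$; see [8, Chs. 6–7] and [9, Ch. I].

- Every right half-plane contains finitely many roots, and $\|y_t\|_\tau\le Ce^{\lambda t}\|y_0\|_\tau$ for each $\lambda>\lambda_0$.
- The response from zero initial data to a forcing term is its convolution with the fundamental matrix $\Phi$, where $\Phi(t)=0$ for $t<0$.
- Suppose no root has real part $-\gamma$, and let $\Phi_\gamma(t)$ be the sum of the residues of $e^{st}\Delta(s)^{-1}$ in $\operatorname{Re}s>-\gamma$. Then
$$\|\Phi(t)-\Phi_\gamma(t)\|\le Ce^{-\gamma t},\qquad t\ge0. \tag{2}$$

A *threshold* is a continuous function $\Theta:[0,\infty)^2\to(0,\infty)$ that is nonincreasing in its first argument and nondecreasing in its second. It does not depend on $\varphi$. It has *slope at most $\kappa$* if every $\Theta(t,\cdot)$ is $\kappa$-Lipschitz. With $\epsilon(t)=x(t_i)-x(t)$ and a *memory* $d\ge0$, the event times are
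$$t_{i+1}=\inf\{t\ge t_i:\ \|\epsilon(t)\|=\Theta(t,\|x_t\|_d)\}. \tag{3}$$
Since $\Theta>0$, events cannot accumulate in finite time along a bounded solution.

The closed loop is *Hölder stable with exponent $\vartheta$* if $\sup_{t\ge0}\|x(t)\|\le C\|\varphi\|_\tau^\vartheta$ for all sufficiently small $\varphi$. It has *dwell time $h\in(0,1]$* if $t_{i+1}-t_i\ge h$ for all $i$ and all sufficiently small $\varphi$. The constant $C$ and the neighborhoods may depend on the design.

The next assumption is needed only for Theorem 1. It is the time-invariant form of the Lyapunov hypothesis of [2], with power-type bounds added.

**Assumption 1.** There are a locally Lipschitz $V:\mathcal C\to[0,\infty)$, functions $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$, and positive constants $\mu,p,c_1,c_2$ such that:

1. $\alpha_1(\|\phi(0)\|)\le V(\phi)\le\alpha_2(\|\phi\|_\tau)$.
2. $\mathrm D^+V\le-\mu V+\chi(\|\epsilon\|)$ along $\dot x=f(x_t,k(x+\epsilon))$, for every piecewise continuous $\epsilon$.
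3. $\alpha_1(s)\ge c_1s^p$ and $\alpha_2(s)+\chi(s)\le c_2s^p$ for $s\in[0,1]$.

The rule of [1], [2] is (3) with $d=0$ and
$$\Theta(t,s)=\chi^{-1}\big(\sigma\alpha_1(s)+\chi(ae^{-bt})\big),\qquad 0\le\sigma<\mu,\quad a,b>0. \tag{4}$$

For general thresholds we use no Lyapunov functional. Instead we require the delay to be nondegenerate.

**Assumption 2.** The linearization is $\mathcal L\phi=A_0\phi(0)+A_1\phi(-\tau)$, and one of the following holds.

- **(a)** $A_1$ is invertible. In this case $\varrho=1$, and $\mathbf v$ denotes any unit vector in $\mathbb R^n$.
- **(b)** $A_1=\mathbf v\mathbf w^\top\ne0$, where $\|\mathbf v\|=1$ and $(A_0,\mathbf v)$ is controllable. In this case $\varrho$ is the least positive integer with $\mathbf w^\top A_0^{\varrho-1}\mathbf v\ne0$.

Case (b) includes scalar higher-order equations with one delay, written in companion form.

## III. Open-Loop Estimates and Pulse Solutions

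We begin with the motion before the first event. Fix a root $s_0$ with $\operatorname{Re}s_0=\lambda_0$ and a vector $\nu\ne0$ with $\nu^*\Delta(s_0)=0$. Define
$$\Lambda(\phi)=\nu^*\phi(0)+\int_{-\tau}^0\nu^*\mathrm dM(\theta)\int_\theta^0e^{s_0(\theta-\xi)}\phi(\xi)\,\mathrm d\xi,\qquad J(\phi,u)=s_0\Lambda(\phi)+\nu^*Bu .$$
Differentiation along $\dot x=f(x_t,u)$ gives
$$\frac{\mathrm d}{\mathrm dt}\Lambda(x_t)=J(x_t,u)+\nu^*N(x_t,u). \tag{5}$$

**Lemma 1.** Fix $b,c_0,C_0>0$ and put $T_\delta(\lambda)=\ln(1/\delta)/(b+\lambda)$. Let $x$ solve $\dot x=f(x_t,u)$ with constant $u$, where $\|x_0\|_\tau+\|u\|\le C_0\delta$. For small $\delta$ the following hold, with $C$ independent of $\delta$, $x_0$ and $u$.

1. If $\lambda>\lambda_0$, then $\|x(t)\|\le C\delta^{b/(b+\lambda)}$ on $[-\tau,T_\delta(\lambda)]$.
2. If $|J(x_0,u)|\ge c_0\delta$, then $\|x(t)\|\ge C^{-1}\delta^{b/(b+\lambda_0)}$ for some $t\in[0,T_\delta(\lambda_0)]$.

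*Proof.* While $x$ is small, variation of constants gives
$$\|x_t\|_\tau\le C\delta e^{\lambda t}+C\int_0^te^{\lambda(t-s)}\|x_s\|_\tau^2\,\mathrm ds .$$
By a continuity argument, $\|x_t\|_\tau\le2C\delta e^{\lambda t}$ as long as $\delta e^{\lambda t}$ is below a small constant. This proves part 1.

For part 2, use this estimate with $\lambda=\lambda_0+b/3$ up to $T=T_\delta(\lambda_0)$. This is allowed because $\delta e^{\lambda T}=e^{-2bT/3}\to0$. By (5), the function $j(t)=J(x_t,u)$ satisfies $j'=s_0j+s_0\nu^*N$. Hence
$$e^{-\lambda_0T}|j(T)|\ge c_0\delta-C\delta^2e^{(\lambda_0+2b/3)T}=\delta\big(c_0-Ce^{-bT/3}\big).$$
Since $|j(T)|\le C(\|x_T\|_\tau+\delta)$ and $T>\tau$ for small $\delta$, the claim follows. ∎

We now define the pulse profile. Let $S(\xi)=\sin\xi/\xi$, let $\xi_0>0$ maximize $|S'|$, and set $P(\xi)=S'(\xi-\xi_0)/S'(-\xi_0)$. Since $S'$ is odd,
$$|P|\le1,\qquad P(0)=1,\qquad P(\xi_0)=0,\qquad P(2\xi_0)=-1,\qquad P(\pm\infty)=0 .$$

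**Lemma 2.** Under Assumption 2 there are constants $R_0,C_0,\omega_0>0$ with the following property. For each $\omega\in\{\omega_0+2\pi j/\tau:j=0,1,\dots\}$, the equation $\dot y=\mathcal Ly_t$ has a real solution $y_\omega$ on $\mathbb R$ such that
$$\|y_\omega(t)\|\le C_0e^{-\beta_0t}\quad(t\le0),\qquad\beta_0=\frac\varrho\tau\ln\omega+R_0. \tag{6}$$
Moreover, for every $d'\in(0,\tau/\varrho)$,
$$\max_{-d'\le t\le1}\|y_\omega(t)-P(\omega t)\mathbf v\|\to0\qquad(\omega\to\infty). \tag{7}$$

*Proof.* Put $F(s)=s\Delta(s)^{-1}\mathbf v$. In cases (a) and (b), respectively,
$$F=(I-A_0/s-\zeta A_1)^{-1}\mathbf v,\qquad \zeta=e^{-s\tau}/s,$$
$$F=\frac{(I-A_0/s)^{-1}\mathbf v}{1-\zeta},\qquad \zeta=e^{-s\tau}\mathbf w^\top(sI-A_0)^{-1}\mathbf v .$$
In both cases $\zeta=g_0e^{-s\tau}s^{-\varrho}(1+O(1/|s|))$ with $g_0\ne0$.

Choose a closed sector $\Sigma$ with vertex $0$ and nonempty interior. It should avoid the reciprocals of the eigenvalues of $A_1$ in case (a), and the point $1$ in case (b). If $|s|$ is large, and either $\zeta\in\Sigma$ or $|\zeta|$ is large, then $\Delta(s)$ is invertible and $\|F(s)\|\le C/(1+|\zeta|)$.

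Let $\lambda_1=\lambda_0+1$. We claim that, for suitable $\omega_0$ and $R_0$,
$$\|F(s)\|\le C\min\{1,\ \omega^\varrho e^{\tau\operatorname{Re}s}\} \tag{8}$$
on the two segments and the rectangle
$$\{\operatorname{Im}s=\pm\omega,\ -\sqrt\omega\le\operatorname{Re}s\le\lambda_1\},\qquad\{|\operatorname{Im}s|\le\omega,\ -\sqrt\omega\le\operatorname{Re}s\le-\beta_0\}.$$
On these sets $\beta_0\le|s|\le2\omega$, so $|\zeta|\ge C^{-1}\omega^{-\varrho}e^{-\tau\operatorname{Re}s}$. On the rectangle this is large once $R_0$ is large. On the upper segment,
$$\arg\zeta=\arg g_0-\omega\tau-\varrho\pi/2+o(1)$$
uniformly, so a large $\omega_0$ in a suitable class modulo $2\pi/\tau$ gives $\zeta\in\Sigma$. The lower segment follows by conjugation. This proves (8), and shows that these sets contain no roots.

Let $\Gamma$ be the positively oriented boundary of $\{-\beta_0\le\operatorname{Re}s\le\lambda_1,\ |\operatorname{Im}s|\le\omega\}$, and define
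$$\tilde y(t)=\frac1{2\mathrm i\omega^2}\oint_\Gamma se^{st}F(s)\,\mathrm ds. \tag{9}$$
This function is real by symmetry. It solves the linear equation because $\Delta(s)F(s)=s\mathbf v$ is entire. On the right side of $\Gamma$ we have $F(s)=\mathbf v+O(1/|s|)$. Together with (8), this bounds $F$ on $\Gamma$ uniformly in $\omega$, so $\|\tilde y(t)\|\le Ce^{-\beta_0t}$ for $t\le0$.

Now let $t\in[-d',1]$. Since $|S'(\xi)|\le2/|\xi|$, the right side of $\Gamma$ contributes
$$e^{\lambda_1t}\big(S'(\omega t)\mathbf v+O(1/\omega)\big)=S'(\omega t)\mathbf v+O(1/\omega).$$
Move the left side to $\operatorname{Re}s=-\sqrt\omega$, crossing no roots. By (8), it then contributes $O(\omega^\varrho e^{-(\tau-d')\sqrt\omega})$. For the horizontal sides, choose $\theta\in(d'/\tau,1/\varrho)$ and use $\min\{1,z\}\le z^\theta$ in (8). Their contribution is at most
$$\frac C\omega\Big(1+\omega^{\varrho\theta}\int_{-\infty}^0e^{(\theta\tau-d')\xi}\,\mathrm d\xi\Big)=O(\omega^{\varrho\theta-1}).$$
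Thus $\tilde y(t)-S'(\omega t)\mathbf v\to0$ uniformly on $[-d',1]$, for every $d'<\tau/\varrho$. The function $y_\omega(t)=\tilde y(t-\xi_0/\omega)/S'(-\xi_0)$ therefore satisfies (6) and (7). ∎

The next lemma moves the pulse to a late time, transfers it to the nonlinear plant, and makes the initial sample exactly zero.

**Lemma 3.** Let Assumption 2 hold, and fix $d'\in(0,\tau/\varrho)$ and $\varepsilon\in(0,1)$. There are $R,\omega_1>0$, depending only on $A_0,A_1,\tau,d',\varepsilon$, with the following property. Fix
$$\omega\in\{\omega_1+2\pi j/\tau:j=0,1,\dots\},\qquad \beta=\frac\varrho\tau\ln\omega+R. \tag{10}$$
Whenever $T$ is sufficiently large and $c>0$ makes $ce^{\beta T}$ sufficiently small, the equation $\dot X=f(X_t,0)$ has a solution on $[-\tau,T+1]$ with $X(0)=0$ and
$$\|X(t)\|\le\varepsilon ce^{\beta(T-t)},\qquad -\tau\le t\le T-d', \tag{11}$$
$$\|X(t)-cP(\omega(t-T))\mathbf v\|\le\varepsilon c,\qquad T-d'\le t\le T+1. \tag{12}$$

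*Proof.* Choose $R>R_0$ with $C_0e^{-(R-R_0)d'}\le\varepsilon/2$. Choose $\omega_1\ge1$ in the progression of Lemma 2 so that the error in (7) is at most $\varepsilon/2$ for $\omega\ge\omega_1$. From now on, constants may depend on $f$ and $\omega$, but not on $T$ or $c$.

We first construct a real matrix solution $Z$ of the linear equation with
$$Z(0)=I,\qquad\|Z(t)\|\le Ce^{-\beta t}\quad(t\ge-\tau).$$
Expand $y_{\omega'}$ in residues using (9), and let $\omega'\to\infty$. The finitely many roots with $\operatorname{Re}s\ge-\beta$ contribute $O(1/\omega'^2)$ to $y_{\omega'}(0)$. Deleting their terms leaves a real solution whose exponents lie in $\operatorname{Re}s<-\beta$ and whose value at zero tends to $\mathbf v$. In case (a), $\mathbf v$ is arbitrary, so such values span $\mathbb R^n$ and $Z$ exists.

In case (b), the same argument with arbitrary $\beta$ shows that there are roots with arbitrarily negative real part. Take $n$ distinct roots $s_j$ with $\operatorname{Re}s_j<-\beta$ that are not eigenvalues of $A_0$. The functions $e^{s_jt}(s_jI-A_0)^{-1}\mathbf v$ are solutions. A row vector annihilating all their values at zero annihilates the polynomial $\operatorname{adj}(sI-A_0)\mathbf v$, which has degree less than $n$. By controllability, that row vector is zero. We obtain $Z$ by combining these solutions and taking the real part.

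Next, choose $\gamma\in(\beta,2\beta)$ so that no root has real part $-\gamma$. For $t<0$ we have $\Phi(t)=0$, and the exponents of $\Phi_\gamma$ lie to the right of $-\gamma$. Hence (2) holds for all real $t$. On $C([-\tau,T+1],\mathbb R^n)$, with norm $\|x\|_*=\max_te^{\beta t}\|x(t)\|$, define
$$(\mathcal Gx)(t)=\int_0^{T+1}(\Phi-\Phi_\gamma)(t-s)N(x_s,0)\,\mathrm ds,\qquad \mathcal Hx=\mathcal Gx-Z(\cdot)(\mathcal Gx)(0).$$
The function $\mathcal Hx$ vanishes at zero and solves $\dot y=\mathcal Ly_t+N(x_t,0)$ on $[0,T+1]$. Because $\beta<\gamma<2\beta$, for small $x,\bar x$ we have
$$\|\mathcal Hx-\mathcal H\bar x\|_*\le C(\|x\|_*+\|\bar x\|_*)\|x-\bar x\|_* .$$

Put $Y(t)=y_\omega(t-T)-Z(t)y_\omega(-T)$. Then $Y(0)=0$ and $\|Y\|_*\le Ce^{\beta T}$. If $ce^{\beta T}$ is small, the contraction principle gives a solution of $X=cY+\mathcal HX$ with $\|X-cY\|_*\le C(ce^{\beta T})^2$. It solves the nonlinear equation and satisfies $X(0)=0$. By (6),
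$$\|X(t)-cy_\omega(t-T)\|\le C\big(e^{-(R-R_0)T}+ce^{\beta T}\big)\,ce^{\beta(T-t)} .$$
For large $T$ and small $ce^{\beta T}$, the right side is at most $\frac\varepsilon2ce^{\beta(T-d'-t)}$. Now (11) follows from (6) and the choice of $R$, and (12) follows from (7). ∎

## IV. Main Results

We first identify the exponent of the rule studied in [2].

**Theorem 1.** Let Assumption 1 hold, let $d\ge0$, and use the threshold (4). The closed loop is Hölder stable with every exponent below $b/(b+\lambda_0)$, and with no exponent above it.

*Proof.* Let $\lambda>\lambda_0$, and let $\delta=\|\varphi\|_\tau>0$ be small. Put $D=\delta^{b/(b+\lambda)}$ and $T=\min\{t_1,T_\delta(\lambda)\}$. Then
$$\max_{-\tau\le t\le T}\|x(t)\|\le CD,\qquad ae^{-bT}\le CD. \tag{13}$$
The first inequality is part 1 of Lemma 1. The second is immediate if $T=T_\delta(\lambda)$, and otherwise follows from $ae^{-bt_1}\le\|x(0)-x(t_1)\|$. Thus (13) holds for any threshold satisfying $\Theta(t,s)\ge ae^{-bt}$.

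Let $W(t)=\max_{-\tau\le s\le t}\alpha_1(\|x(s)\|)$. For $T\le s\le t$, Assumption 1 and (4) give
$$\alpha_1(\|x(s)\|)\le V(x_s)\le V(x_T)+\frac{\sigma W(t)+\chi(ae^{-bT})}{\mu}.$$
With (13), this yields $(1-\sigma/\mu)W(t)\le CD^p$. Hence $\|x(t)\|\le CD$ for all $t$. Since $\lambda>\lambda_0$ is arbitrary, the first assertion follows.

For the second assertion, we need initial data whose unstable component is not cancelled by the held input. Choose $\psi\in\mathcal C$ with $\Lambda(\psi)\ne0$; a function concentrated near zero with $\nu^*\psi(0)\neq0$ will do. Let $z$ solve $\dot z=f(z_t,k(z(t)))$ with $z_0=\delta\psi$. Assumption 1 gives $\|z_t\|_\tau\le C\delta e^{-\mu t/p}$. So $|\Lambda(z_t)|$ falls to half its initial value within a time independent of $\delta$. By (5), some $\varphi=z_t$ satisfies
$$\|\varphi\|_\tau\le C\delta,\qquad |J(\varphi,k(\varphi(0)))|\ge C^{-1}\delta .$$

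Start (1) from this $\varphi$. If $t_1>T_\delta(\lambda_0)$, part 2 of Lemma 1 applies. Otherwise,
$$\|x(t_1)\|\ge ae^{-bt_1}-\|x(0)\|\ge a\delta^{b/(b+\lambda_0)}-C\delta .$$
In both cases $\sup_t\|x(t)\|\ge C^{-1}\delta^{b/(b+\lambda_0)}$ for all small $\delta$. ∎

**Remark 1.** The idea of balancing a growing bound against a decaying one is taken from [2]. The exponent obtained there, for a wider class of plants, stays away from one as $b\to\infty$. In the present setting the true exponent tends to one, and it does not depend on $k$, $\mu$ or $\sigma$. That a dead zone around an unstable equilibrium prevents a linear gain is familiar from quantized control; compare [7].

By Theorem 1, a large $b$ brings the exponent close to one. The main result shows what any monotone threshold with short memory must pay for such an exponent.

**Theorem 2.** Let Assumption 2 hold and let $0\le d<\tau/\varrho$. Suppose that a feedback $k$ and a threshold $\Theta$ give dwell time $h$ and Hölder stability with exponent $\vartheta$.

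**(i)** If $\Theta$ has slope at most $\kappa<1$, then $\vartheta<1$ and
$$h\le C\exp\Big(-\frac{\lambda_0\tau}{\varrho(1-\vartheta)}\Big),$$
where $C$ depends only on $A_0,A_1,\tau,d,\kappa$.

**(ii)** If $d=0$ and $k$ has gain $\ell$, with no restriction on the slope, then $\vartheta<1$ and
$$\frac1h+\ell\ge C^{-1}\exp\Big(\frac{\lambda_0\tau}{\varrho(1-\vartheta)}\Big),$$
where $C$ depends only on $A_0,A_1,B,\tau$.

*Proof.* In case (ii), set $\kappa=0$ in the choice of constants. Put
$$\varepsilon=\frac{1-\kappa}{64},\qquad d'=\frac{d+\tau/\varrho}2,\qquad h'=\frac h{2+3\|\mathcal L\|}.$$
Let $G=13/((1-\kappa)h')$ in case (i), and $G=2\|B\|\ell$ in case (ii). Choose $\Xi\ge2\xi_0$ with $|P(\xi)|\le\varepsilon$ for $\xi\le-\Xi$. Let $\omega$ be the least frequency allowed in (10) such that
$$\omega\ge\Xi\max\Big\{\frac2{h'},\ \frac1{d'-d},\ \frac{4G}\varepsilon\Big\}, \tag{14}$$
and take $\beta$ from (10). Then $\omega\le C/h$ in case (i), and $\omega\le C(1/h+\ell)$ in case (ii), with the stated dependence of $C$.

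Define the radius of the dead zone by
$$r(t)=\min\{s\in[0,1]:\ s=1\ \text{ or }\ \Theta(t,s)\le s\}.$$
This function is positive, nonincreasing and lower semicontinuous. If $x(0)=0$, then $u=0$ until $t_1$. If also $t_1<\infty$, then $\|x(t_1)\|=\Theta(t_1,\|x_{t_1}\|_d)\ge\Theta(t_1,\|x(t_1)\|)$, so
$$\|x(t_1)\|\ge r(t_1). \tag{15}$$
Steps 1–3 show that the dwell time forces
$$\inf_{t\ge0}r(t)e^{\beta t}>0. \tag{16}$$

*Step 1: the first event occurs inside a pulse.* Suppose (16) fails. Minimizing $r(t)e^{\beta t}$ over longer and longer intervals $[0,j]$ gives a sequence of times $T\to\infty$ such that, with $\bar r=r(T)$,
$$\bar re^{\beta T}\to0,\qquad r(t)\ge\bar re^{\beta(T-t)}\quad(0\le t\le T). \tag{17}$$
The symbols $O$ and $o$ below refer to this sequence, with the design and $\omega$ fixed. For large $T$ we have $\bar r<1$, so
$$\Theta(t,0)\le\Theta(t,\bar r)\le\bar r\qquad(t\ge T). \tag{18}$$

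Put $c=4\bar r/(1-\kappa)$, so that $\varepsilon c=\bar r/16$. Let $X$ be given by Lemma 3, and start (1) from $\varphi=X_0$. By (11) and (17), $\|\varphi\|_\tau\to0$, so the dwell time applies. Also $x=X$ until $t_1$.

Write $T^\pm=T\pm\Xi/\omega$. By (11), (12) and (17), $\|X(t)\|\le r(t)/8$ on $[0,T^-]$. Thus $t_1>T^-$ by (15).

In case (i), (12) and (18) give
$$\|X(T)\|\ge(1-\varepsilon)c>\bar r+\kappa(1+\varepsilon)c\ge\Theta(T,\|X_T\|_d),$$
so $t_1\le T$.

In case (ii), $\|X(T)\|>\bar r>\|X(T+\xi_0/\omega)\|$. Let $T'$ be the first time after $T$ at which $\|X\|=\bar r$. By (18), $t_1\le T'<T+\xi_0/\omega$. Moreover $\|x(t_1)\|\ge\bar r$. This follows from (15) if $t_1\le T$, and from the choice of $T'$ otherwise.

*Step 2: the new input cannot alter the pulse.* Let $q=x(t_1)$, so $\|q\|\le2c$. No further event occurs in $(t_1,t_1+h']$, and $t_1+h'\le T+1$. On this interval $\|X_t\|_\tau$ and $k(q)$ are $O(c)$. By Gronwall's inequality, so is $z=x-X$. Therefore
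$$\dot z=\mathcal Lz_t+Bk(q)+O(c^2),\qquad z_{t_1}=0 .$$
Put $v=\|Bk(q)\|$. Integrating and using $h'\|\mathcal L\|\le1/3$, we obtain first the upper and then the lower estimate in
$$\tfrac12sv-o(c)\le\|z(t_1+s)\|\le\tfrac32sv+o(c),\qquad0\le s\le h'. \tag{19}$$

We claim that $v\le Gc$ for large $T$. In case (ii), this follows from the gain bound. In case (i), we have $\Theta(t,s)\le\|q\|+\kappa s$ for $t\ge t_1$. The absence of events therefore gives
$$\|x(t)\|\le4c+\kappa\|x_t\|_d,\qquad t_1\le t\le t_1+h'.$$
By (12) and (14), $\|x\|\le2c$ on $[t_1-d,t_1]$. Taking the maximum over $[t_1-d,t_1+h']$ gives $\|x\|\le4c/(1-\kappa)$ there. Hence $\|z(t_1+h')\|\le6c/(1-\kappa)$, and the lower estimate in (19) proves the claim.

Since $T^+-t_1\le2\Xi/\omega\le h'$, (14) and (19) yield $\|z\|\le\frac34\varepsilon c+o(c)$ on $[t_1,T^+]$. For large $T$, therefore,
$$\|x(t)-cP(\omega(t-T))\mathbf v\|\le\bar r/8,\qquad T-d'\le t\le T^+. \tag{20}$$

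*Step 3: a second event is unavoidable.* The dwell time requires
$$\|x(t)-q\|\le\Theta(t,\|x_t\|_d),\qquad t_1\le t\le T^+. \tag{21}$$

In case (i), apply (21) at $T$ and at $T+2\xi_0/\omega$, where the profile equals $1$ and $-1$. By (18) and (20),
$$2c-\frac{\bar r}4\le\|x(T)-x(T+2\xi_0/\omega)\|\le2\Big(\bar r+\kappa c+\frac{\bar r}8\Big).$$
Since $(1-\kappa)c=4\bar r$, this says $8\bar r\le\frac52\bar r$, a contradiction.

In case (ii), let $P_1=P(\omega(t_1-T))$. There is $t'\in[t_1,T^+]$ with $P(\omega(t'-T))=-P_1/2$. Indeed, if $t_1\le T$, then $P$ takes every value in $[-1,1]$ on $[0,2\xi_0]$. If $t_1>T$, then $P_1>0$ by (12), because $\|X\|\ge\bar r$ on $[T,t_1]$; and $P$ takes every value in $[-1,0]$ on $[\xi_0,2\xi_0]$. By (20),
$$\|x(t')+q/2\|\le3\bar r/16<\|q\|/2 .$$
Thus $\|x(t')\|<\|q\|<\|x(t')-q\|$. On the other hand, $\Theta(t',\|x(t')\|)\le\Theta(t_1,\|q\|)=\|q\|$. This contradicts (21), and (16) is proved.

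*Step 4: the dead zone limits the exponent.* We have $\nu^*A_1\ne0$. This is clear in case (a). In case (b), $\nu^*\mathbf v=0$ would imply $\nu^*A_0=s_0\nu^*$, contrary to controllability. Hence there is $\psi\in\mathcal C$ with $\psi(0)=0$ and $\Lambda(\psi)\ne0$.

Start (1) from $\delta\psi$, and use Lemma 1 with $b=\beta$. If $t_1>T_\delta(\lambda_0)$, apply part 2 of that lemma. Otherwise apply (15) and (16). Either way, the state norm reaches a fixed positive multiple of $\delta^{\beta/(\beta+\lambda_0)}$. Thus $\vartheta\le\beta/(\beta+\lambda_0)<1$, that is,
$$\frac{\lambda_0}{1-\vartheta}\le\beta+\lambda_0=\frac\varrho\tau\ln\omega+R+\lambda_0 .$$
The bounds on $\omega$ stated after (14) finish the proof. ∎

**Remark 2.** Part (ii) covers the rule of [1], [2] for all $\alpha_1,\chi\in\mathcal K_\infty$, even when $ae^{-bt}$ is replaced by an arbitrary positive, continuous, nonincreasing function. The contour expansion in Lemma 2 is classical [10], and the fixed point in Lemma 3 is of Lyapunov–Perron type. The property needed here is localization: the state is negligible throughout the window that precedes the pulse, so a trigger with short memory receives no warning.

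For $\kappa\in(0,1)$ and $d\ge0$, let $h^*(\vartheta)$ be the supremum of the dwell times over all feedback laws and all thresholds of slope at most $\kappa$ that give Hölder stability with exponent $\vartheta$.

**Theorem 3.** Let Assumption 2 hold with $\varrho=1$, and let $\operatorname{rank}B=n$. For fixed $\kappa\in(0,1)$ and $d\neq\tau$, there is a constant $C$ such that the following hold for all $\vartheta\in(0,1)$.

**(i)** If $d<\tau$, then
$$C^{-1}\exp\Big(-\frac{\lambda_0\tau}{1-\vartheta}\Big)\le h^*(\vartheta)\le C\exp\Big(-\frac{\lambda_0\tau}{1-\vartheta}\Big).$$
The lower bound is achieved by a linear feedback and the rule (4) with $\sigma=0$.

**(ii)** If $d>\tau$, then $h^*(\vartheta)\ge C^{-1}$.

*Proof.* The upper bound in (i) is Theorem 2. For the lower bounds, put $b=\lambda_0/(1-\vartheta)$ and $\lambda=\lambda_0/\vartheta>\lambda_0$, so that $b/(b+\lambda)=\vartheta$. Let $B^+$ be a right inverse of $B$, and take $k(x)=-KB^+x$. Then
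$$\dot x=-Kx-K\epsilon+\mathcal Lx_t+N(x_t,u).$$

(i) Use the threshold $E(t)=ae^{-bt}$ and $K=2b+2\|\mathcal L\|e^{b\tau}+2$. Let $\|\varphi\|_\tau\le a$. As long as $\|x\|\le2E$, we have $\|x_t\|_\tau\le2e^{b\tau}E(t)$, and the held sample has norm at most $3E(t)$. If $a$ is small enough, it follows that $\|N\|\le E$ and
$$\|\mathcal Lx_t+N\|\le(K-2b-1)E .$$
Consequently $w=\|x\|-2E$ satisfies $\mathrm D^+w\le-Kw-E$. Since $w(0)<0$, the inequality $\|x\|<2E$ persists. Combined with (13), this proves Hölder stability with exponent $\vartheta$.

Moreover, $\|\dot x\|\le4KE$. An inter-event time $H$ therefore satisfies $1-bH\le e^{-bH}\le4KH$. Hence $H\ge1/(5K)\ge C^{-1}e^{-b\tau}$.

(ii) Use $\Theta(t,s)=\kappa s+e^{-bt}$ and $K=2(\|\mathcal L\|+1)/(1-\kappa)$. With $C,D,T$ as in (13), put $W=2CD/(1-\kappa)$. Let $\varphi$ be small and $t\ge T$. As long as $\|x\|\le W$,
$$\|\epsilon\|\le\tfrac{1+\kappa}2W,\qquad\|\mathcal Lx_t+N\|\le(\|\mathcal L\|+1)W .$$
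Thus $\mathrm D^+\|x\|\le-K(\|x\|-W)$, so $\|x\|<W$ for all time. This is Hölder stability with exponent $\vartheta$.

If $H=t_{i+1}-t_i\le d-\tau$, then $W'=\|x_{t_{i+1}}\|_d$ bounds both $\|x_t\|_\tau$ and $\|x(t_i)\|$ on $[t_i,t_{i+1}]$. For small solutions, $\|\dot x\|\le2KW'$ there, so (3) gives $\kappa W'<2KW'H$. Hence $\min\{1,\,d-\tau,\,\kappa/(2K)\}$ is a dwell time for every $\vartheta$. ∎

**Remark 3.** The cost in Theorem 2 is caused by the delay. For a linear delay-free plant, the relative threshold has a dwell time [3], and enlarging a threshold only postpones the next event. With a quadratic Lyapunov function and $\sigma>0$, rule (4) then reaches every exponent below one with a fixed gain and a fixed dwell time.

Triggers that use the state history are not new; see, e.g., [11], [12]. The role of Theorem 3(ii) is to show that, for these plants, $\tau$ is the critical length of memory.

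**Remark 4.** Zhang [5] obtains exponential stability and a dwell time for a class of linear delay systems by scaling the decaying term with the size of the initial function. Such a rule depends on $\varphi$, so Theorem 2 does not apply to it. Rules with an enforced waiting time are also outside (3).

The closest impossibility result we know is due to Baloul et al. [6]. They exhibit an infinite-dimensional system for which no triggering rule gives both bounded trajectories and a dwell time independent of the data. For the plants of Theorem 3, stability and a dwell time are compatible, and we determine the trade-off between them.

## V. An Illustrative Example

We take the machine-tool model of [2] and increase its delay coefficient until the open loop is unstable:
$$\dot x_1=x_2+x_1^2x_2+u,\qquad \dot x_2=-x_1-\tfrac12x_2-g\,x_1(t-1)-x_1^3 .$$
Let $\lambda_*\approx0.987$ be the positive solution of $\lambda^2+\lambda/2+1=\pi^2/4$, and put $g=\pi(\lambda_*+\frac14)e^{\lambda_*}\approx10.4$. The characteristic equation $s^2+s/2+1+ge^{-s}=0$ has the roots $\lambda_*\pm\mathrm i\pi/2$.

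No root $s=\xi+\mathrm iy$ has $\xi>\lambda_*$. For such $\xi$, the left side of the equation has positive real part if $|y|<\pi/2$. If $|y|\ge\pi/2$, then $|\operatorname{Im}(s^2+s/2+1)|=2|y|(\xi+\frac14)>ge^{-\xi}$. Thus $\lambda_0=\lambda_*$.

Take $k(x)=-Kx_1$ with $K=\frac12+2g^2\sqrt e$, and
$$V(x_t)=\|x(t)\|^2+2g^2\int_{t-1}^te^{(s-t+1)/2}x_1^2(s)\,\mathrm ds .$$
The quartic terms in the derivative cancel, and Young's inequality gives
$$\frac{\mathrm d}{\mathrm dt}\|x\|^2\le-Kx_1^2-\tfrac12x_2^2+2g^2x_1^2(t-1)+K\|\epsilon\|^2 .$$
Hence $\dot V\le-\frac12V+K\|\epsilon\|^2$, and Assumption 1 holds with $p=2$. By Theorem 1, the critical exponent is $b/(b+\lambda_*)$. For the value $b=0.14$ used in [2], it is about $0.124$. A critical exponent of $0.9$ requires $b\approx8.9$.

Assumption 2(b) holds with $\mathbf v=(0,1)^\top$ and $\varrho=2$. Fix $d<\frac12$ and $\kappa<1$. By Theorem 2, every feedback and every threshold of slope at most $\kappa$ that achieve exponent $\vartheta$ with dwell time $h$ satisfy $h\le C\exp(-0.49/(1-\vartheta))$.

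For a two-sided bound, consider $\dot x=e\,x(t-1)+u$, where $\lambda_0=\tau=1$. By Theorem 3, $h^*(\vartheta)$ has order $e^{-1/(1-\vartheta)}$ for each $d<1$, and order one for each $d>1$.

## VI. Conclusions

For smooth unstable plants with power-type Lyapunov bounds, the loss of exponent in [2] is real, and the critical exponent is $b/(b+\lambda_0)$. For the fully actuated plants of Theorem 3, the exponential threshold gives the best order of dwell time at every prescribed exponent, among monotone thresholds with slope at most $\kappa<1$ and memory shorter than the delay. A memory longer than the delay removes the exponential cost. We have not settled the boundary case $d=\tau$, nor whether Theorem 2 is sharp for underactuated plants or for $\varrho>1$.
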